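# Deconvolution density estimation of a mixture distribution with a rare continuous component

Claude

*Autonomous unpublished manuscript*

**Abstract.** When nearly all mutations are silent, the effect distribution is a pointmass plus a continuous component of mass at most $\epsilon$. We estimate its density at a point $x$ bounded away from the pointmass, using $n$ observations with a known error distribution. The characteristic function of the continuous component is assumed to be bounded by $d|t|^{-\beta}$, with $\beta>1$. For standard normal errors, $\epsilon=n^{-b+o(1)}$ with $0\le b<1$, and $x/\sqrt{\log n}\to\xi$, we find the asymptotic minimax mean squared error with its exact constant, except on a critical curve in the $(b,|\xi|)$ plane. The answer is given by the free boundary of an obstacle problem. Wherever risk $o(\epsilon^2)$ is possible off that curve, one estimator attains the constant without knowing $\epsilon$, $\beta$ or $d$. For $b>1/2$ the critical curve lies strictly above the Ingster–Donoho–Jin detection boundary. We also give an explicit risk formula for symmetric stable errors, and an upper bound for general supersmooth errors.

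**Keywords:** deconvolution; discrete component; minimax risk; obstacle problem; sparse mixture

**AMS Subject Classification:** 62G07; 62G20; 31A05

## 1. Introduction

In a mutation accumulation experiment, most recorded changes in fitness are pure measurement error. Lee, Shen, Burch and Marron [1] estimated that over 90% of the true effects in their virus data were zero. The part of the distribution that matters biologically is therefore rare. We ask how well its density can be recovered as it becomes rarer, and at which effect sizes.

Following [1], we observe $n$ independent copies $Y_1,\dots,Y_n$ of $Y=X+Z$. The error $Z$ is independent of $X$, with known density $f_Z$ and characteristic function $\varphi_Z$. After a shift that puts the pointmass at 0, the law of $X$ is
$$P=p\,\delta_0+(1-p)f_c(s)\,\mathrm ds .$$
Both $p$ and the continuous density $f_c$ are unknown. The target is $f_X(x)=(1-p)f_c(x)$ for $x\ne0$. With $\varphi_c$ the characteristic function of $f_c$, conditions (B1) and (V2) of [1], together with $\varphi_Z\neq0$, can be written as follows.

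**(B)** $|\varphi_c(t)|\le d|t|^{-\beta}$ for all $t\neq0$, where $\beta>1$ and $d>0$.

**(V)** $|\varphi_Z(t)|\ge d'\exp(-|t|^\alpha/\gamma)$ for all $t$, where $\alpha,\gamma,d'>0$.

For fixed $P$ and symmetric errors, the main result of [1], their Theorem 4, gives a mean squared error (MSE) of order
$$(\log n)^{-2\min(\beta-1,\,1)/\alpha}.\tag{1}$$

The same model was introduced for normal errors by van Es, Gugushvili and Spreij [2]. They later obtained optimal rates for the integrated error over Sobolev classes [3], with $p$ bounded away from 1; their Remark 5 raises the possibility $p\to1$. Sieve estimators are given in [4], and distribution functions and jumps are treated in [5]. Without a pointmass, optimal pointwise rates go back to Fan [6], and Butucea and Tsybakov [7] found exact constants for supersmooth targets when the bias dominates.

Rare components have been studied mainly in multiple testing. For $1-p\lesssim n^{-b}$ with $b<1/2$, Cai and Jin [8] found optimal rates for the proportion and the null parameters. Pensky [9] treats linear functionals under sparsity. For $b>1/2$ and effects of a single size, there are sharp results on detection [10,11] and on estimating the proportion [12,13]. We know of no corresponding result for the density of the effects.

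Let $\mathcal P(\epsilon)$, for $0<\epsilon\le1$, be the set of laws satisfying (B) and $1-p\le\epsilon$. We study
$$R_n(\epsilon,x)=\inf_{\hat f}\sup_{P\in\mathcal P(\epsilon)}E\{\hat f-f_X(x)\}^2,$$
where the infimum is over all estimators. Ignoring the data gives risk of order $\epsilon^2$, so the data are useful to first order when $R_n=o(\epsilon^2)$. Throughout, $|x|\ge x_0$ for a fixed $x_0>0$, and
$$C_*=\frac{d}{\pi(\beta-1)}.$$

Our main result is Theorem 3. For standard normal errors, $\epsilon=n^{-b+o(1)}$ with $0\le b<1$, and $x/\sqrt{\log n}\to\xi$, it states that
$$R_n(\epsilon,x)\sim C_*^2\,\epsilon^2\{m_b(\xi)^2\log n\}^{-(\beta-1)}\qquad\text{if }m_b(\xi)>0.$$
Here $m_b$ is the free boundary of a planar obstacle problem that depends only on $b$. If $m_b$ vanishes near $\xi$, no estimator is asymptotically better than a constant guess. Even at a fixed $x$ with $0<b<1/2$, the optimal cutoff frequency exceeds the value $\{\log(n\epsilon^2)\}^{1/2}$ suggested by Fourier inversion.

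Section 2 constructs the estimators and states their properties. Section 3 locates the resulting phase boundary. All proofs are in Section 4.

## 2. The estimators and their asymptotic properties

We write $\mathcal Fg(t)=\int e^{its}g(s)\,\mathrm ds$ and $L=\log n$, and let $\phi$ be the standard normal density. The letter $C$ denotes constants that may change from line to line.

### 2.1. Direct estimation under supersmooth errors

Let $\zeta$ be a symmetric random variable with all moments finite and characteristic function $\varphi_\zeta$. For $M\ge0$ put
$$K_M(u)=\varphi_\zeta(u)\frac{\sin Mu}{\pi u},\qquad \mathcal FK_M(t)=\Pr(|t+\zeta|\le M).\tag{2}$$
We choose $M$ from the grid $\mathcal G_x=\{j\pi/|x|:j=0,1,\dots\}$. Then $K_M(x)=0$, so the pointmass contributes nothing to $K_M*P(x)$.

**Lemma 1.** *There is a bounded nonincreasing function $B$, with $B(M)\le\{C_*+o(1)\}M^{1-\beta}$ as $M\to\infty$, such that*
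$$|K_M*P(x)-f_X(x)|\le\epsilon B(M)\qquad\text{for all }P\in\mathcal P(\epsilon),\ M\in\mathcal G_x .$$

Let $\hat\varphi_Y$ be the empirical characteristic function. If $\zeta$ is bounded, an unbiased estimator of $K_M*P(x)$ is
$$\tilde f_M(x)=\frac1{2\pi}\int e^{-itx}\,\mathcal FK_M(t)\frac{\hat\varphi_Y(t)}{\varphi_Z(t)}\,\mathrm dt .$$

**Theorem 1.** *Suppose (V) holds. Take $\zeta=0$, and let $M$ be the largest point of $\mathcal G_x$ not exceeding $\{(\gamma/4)\log_+(n\epsilon^2)\}^{1/\alpha}$. Then, for all $n$, $\epsilon$ and $|x|\ge x_0$,*
$$\sup_{P\in\mathcal P(\epsilon)}E\{\tilde f_M(x)-f_X(x)\}^2\le C\epsilon^2\{\log(e+n\epsilon^2)\}^{-2(\beta-1)/\alpha}.$$

*Remark 1.* On the grid, this is the estimator of [1]. Taking $\epsilon=1$ therefore removes the minimum from (1). Theorem 1 is an elementary benchmark in the spirit of [3,8,9], and it gives no gain over a constant guess when $n\epsilon^2$ is bounded.

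Our lower bounds use the following form of Le Cam's two-point method. Given $\delta\in(0,1/4)$, let $g_0$ be a Cauchy density centred at $x$, with a fixed scale so large that $|\mathcal Fg_0(t)|\le\delta d|t|^{-\beta}$.

**Lemma 2.** *Let $g_\pm\ge0$ be continuous, with $s_\pm=\int g_\pm\le1-\delta/2$, $|\mathcal Fg_\pm(t)|\le s_\pm d|t|^{-\beta}$ and $g_++g_-\ge\delta g_0$. Then*
$$R_n(\epsilon,x)\ge\frac{\epsilon^2}4\{g_+(x)-g_-(x)\}^2\bigl(1-\sqrt{6I/\delta}\bigr),\qquad I=n\epsilon^2\int\frac{\{(g_+-g_-)*f_Z\}^2}{f_Z+\epsilon\, g_0*f_Z}.$$

For stable errors, the risk depends on the data only through an effective sample size at $x$.

**Theorem 2.** *Suppose $\varphi_Z(t)=\exp(-|t|^\alpha/\gamma)$ with $0<\alpha<2$, and put $N=n\epsilon^2/\{f_Z(x)+\epsilon\}$. As $N\to\infty$, uniformly in $n$, $\epsilon$ and $|x|\ge x_0$,*
$$R_n(\epsilon,x)\sim C_*^2\,\epsilon^2\Bigl(\frac\gamma2\log N\Bigr)^{-2(\beta-1)/\alpha}.$$
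*If $N$ stays bounded, then $R_n(\epsilon,x)/\epsilon^2$ stays bounded away from zero.*

We shall see that this formula fails at $\alpha=2$.

### 2.2. The cutoff frequency under normal errors

For the rest of Sections 2 and 3, $Z$ is standard normal. Any other known variance reduces to this case by rescaling. We consider sequences $\epsilon_n\in(0,1]$ and $|x_n|\ge x_0$ with
$$b_n:=\frac{\log(1/\epsilon_n)}{L}\to b\in[0,1),\qquad \frac{x_n}{\sqrt L}\to\xi\in\mathbb R.\tag{3}$$
A fixed point $x$ corresponds to $\xi=0$, and the setting of [1] to $b=\xi=0$.

For $0\le b\le1$ define
$$h_b(y)=1-2b+\min(y^2/2,\ b).$$
This is the exponent of the effective sample size, since
$$\frac{n\epsilon_n^2}{\max(e^{-y^2/2},\epsilon_n)}=n^{h_{b_n}(y/\sqrt L)}.\tag{4}$$

Write complex numbers as $z=y+iv$. The real part will represent location and the imaginary part frequency. Call $\omega:\mathbb C\to[0,\infty]$ *$b$-admissible* if $\omega-v^2$ is superharmonic and $\omega\ge h_b$ on the real axis. In particular, $\Delta\omega\le2$ as a distribution. Define
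$$w_b(z)=\inf\{\omega(z):\omega\text{ is $b$-admissible}\},\qquad m_b(y)=\inf\{v\ge0:w_b(y+iv)=0\}.$$

**Lemma 3.**

*(i) The function $w_b$ is $b$-admissible, and hence lower semicontinuous. As $v\to0$, $w_b(y+iv)\ge h_b(y)-o(1)$ uniformly in $y$.*

*(ii) We have $w_b\le(\sqrt{1-b}-|v|)_+^2$, and $0\le w_b-w_{b'}\le2(b'-b)$ for $b\le b'$.*

*(iii) The function $w_b$ is even in $y$ and in $v$, nondecreasing in $|y|$, and nonincreasing in $|v|$.*

*(iv) The function $m_b$ is even, continuous and nondecreasing in $|y|$, and $\{w_b>0\}=\{|v|<m_b(y)\}$.*

For $b<1$, put $\xi_b=\inf\{y\ge0:m_b(y)>0\}$.

### 2.3. Density estimation under normal errors

We first fit a sparse law to the data, and then smooth it. Let $Q_n$ be the empirical law of the sample. For a law $P'$, put $e(P')=P'(\mathbb R\setminus\{0\})$ and
$$D_n(P')=\sup_{\text{intervals }\mathcal I}\Bigl|\Bigl(\int_{\mathcal I}P'*\phi\Bigr)^{1/2}-Q_n(\mathcal I)^{1/2}\Bigr|.$$
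Enumerate the finitely supported laws with rational atoms and weights. Among those with $D_n\le6\sqrt{L/n}$, let $\hat P$ be the first whose value of $e$ is within $1/n$ of the infimum. If there are none, set $\hat P=\delta_0$. Minimising a functional over a confidence set is Donoho's idea [14], and it has been applied to non-null proportions in [12,13,15].

Put $\hat\epsilon=\max\{e(\hat P),1/n\}$ and $\hat b=\log(1/\hat\epsilon)/L$. Let $\hat M$ be the largest $M\in\mathcal G_x$ such that
$$w_{\hat b}\bigl((x+iM)/\sqrt L\bigr)\ge L^{-1/2},$$
with $\hat M=0$ if there is none. Take $\zeta$ standard normal in (2). The estimator is
$$\hat f_X(x)=K_{\hat M}*\hat P(x),\qquad K_M(u)=e^{-u^2/2}\,\frac{\sin Mu}{\pi u}.\tag{5}$$
It does not involve $\epsilon_n$, $\beta$ or $d$.

### 2.4. Asymptotic properties of $\hat f_X$

Lemma 4 shows that frequencies below the free boundary are recovered almost exactly.

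**Lemma 4.** *Assume (3). For large $n$ and every $P\in\mathcal P(\epsilon_n)$, the following holds with probability at least $1-2n^{-3}$. We have $\hat\epsilon\le2\epsilon_n$, and*
$$|K_M*(\hat P-P)(x)|\le C\epsilon_nL^{3/2}e^{-\sqrt L/4}$$
*for all $x$ and $M\ge0$ with $w_{b_n}((x+iM)/\sqrt L)\ge L^{-1/2}-2/L$.*

Lemma 5 is the converse. A perturbation located beyond the free boundary becomes undetectable after a small correction.

**Lemma 5.** *Assume (3). Let $T\subset\mathbb R$ be a nonempty compact set such that $\xi+iT$ lies in the interior of $\{w_b=0\}$. Let $\psi_n$ be real continuous functions satisfying, for every $j$,*
$$|\psi_n(s)|\le C_j(1+|s-x_n|)^{-j},\qquad|\mathcal F\psi_n(t)|\le C_j\{1+\operatorname{dist}(t,\sqrt L\,T)\}^{-j}.$$
*For each $J\ge2$ there are $\eta>0$ and real continuous functions $\kappa_n$ such that, for large $n$ and all real $s,y$,*
$$|\kappa_n(s)|+|\mathcal F\kappa_n(s)|\le C(L+s^2)^{-J},\tag{6}$$
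$$\{(\psi_n+\kappa_n)*\phi(y)\}^2\le n^{-h_{b_n}(y/\sqrt L)-\eta/2}(L+y^2)^{-J}.\tag{7}$$

These lemmas lead to the main theorem. Let $A<\infty$ be the supremum of $f_c(0)$ over densities satisfying (B).

**Theorem 3.** *Let $Z$ be standard normal, fix $\beta>1$ and $d>0$, and assume (3).*

*(i) If $m_b(\xi)>0$, then*
$$R_n(\epsilon_n,x_n)\sim\sup_{P\in\mathcal P(\epsilon_n)}E\{\hat f_X(x_n)-f_X(x_n)\}^2\sim C_*^2\,\epsilon_n^2\,\{m_b(\xi)^2\log n\}^{-(\beta-1)}.$$

*(ii) If $|\xi|<\xi_b$, then $R_n(\epsilon_n,x_n)\sim\epsilon_n^2A^2/4$. This is the maximum risk of the constant $\epsilon_nA/2$.*

*Remark 2.* By Theorem 4 below, part (i) covers every $\xi$ when $b<1/2$, and every $|\xi|>\xi_b$ when $b\ge1/2$. The only case of (3) left open is the critical curve $b\ge1/2$, $|\xi|=\xi_b$. We have no closed form for $m_b$ when $b>0$, and we do not study the computation or finite-sample behaviour of (5).

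## 3. Application to the phase diagram for rare effects

Suppose a fraction $n^{-b}$ of the effects equal $\sqrt{2r\log n}$ and the others are zero, where $1/2<b<1$. Their presence can be detected if $r>\rho^*(b)$, and cannot if $r<\rho^*(b)$ [10,11], where
$$\rho^*(b)=\begin{cases}b-1/2,&1/2<b\le3/4,\\(1-\sqrt{1-b})^2,&3/4<b<1.\end{cases}$$
In this two-point model, the proportion can be estimated throughout the detectable region [13]. By Theorem 3, the boundary for estimating the density at $x=\sqrt{2r\log n}$ is
$$\rho(b)=\xi_b^2/2 .$$

**Theorem 4.**

*(i) For $0\le b<1$ and all $\xi$,*
$$m_b(\xi)^2\le\min\Bigl\{1-b,\ \Bigl(\xi^2+\frac4\pi(1-2b)\Bigr)_+\Bigr\}.$$

*(ii) We have $m_0\equiv1$. For $0<b<1/2$, $m_b(0)^2>1-2b$. As $b\uparrow1/2$, $m_b(0)^2/(1-2b)\to4/\pi$.*

*(iii) We have $\xi_{1/2}=0$. For $1/2<b<1$, $\rho^*(b)<\rho(b)\le2b-1$. As $b\downarrow1/2$, $\rho(b)/\rho^*(b)\to4/\pi$.*

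*Remark 3.* For every $b\in(1/2,1)$ there is thus a range of effect sizes where detection is possible but minimax density estimation is not.

*Remark 4.* Applying the formula of Theorem 2 to normal errors would give $h_b(\xi)$ in place of $m_b(\xi)^2$. At a fixed $x$ with $0<b<1/2$, the true risk is strictly smaller, by a factor that tends to $(\pi/4)^{\beta-1}$ as $b\uparrow1/2$. For $b$ slightly above $1/2$, the range $\rho(b)<r<2b-1$ is nonempty. In that range the density can be estimated although the effective sample size at $x$ tends to zero.

## 4. Theoretical proofs

Complex analysis has been used before to bound risks in mixture problems, for example by Polyanskiy and Wu [16]. Pairing an obstacle problem with a $\bar\partial$ correction is a method from the theory of weighted Bergman kernels; see [17]. Besides elementary potential theory, we use the following published results.

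**(F1)** If a family of superharmonic functions is locally uniformly bounded below, the lower semicontinuous regularisation of its infimum is superharmonic [18, Section 3.4].

**(F2)** Let $u$ be subharmonic on a strip of width $\ell$, with upper limit at most 0 at every finite boundary point. If $u(z)\le Ce^{\lambda|z|}$ for some $\lambda<\pi/\ell$, then $u\le0$ [18, Section 2.3].

**(F3)** Let $\Phi$ be smooth on $\mathbb C$ with $\Delta\Phi\ge\eta>0$, and let $F$ be smooth with compact support. Then $\bar\partial u=F$ has a solution with $\int|u|^2e^{-\Phi}\le C\eta^{-1}\int|F|^2e^{-\Phi}$, where $C$ is absolute [19].

**(F4)** Suppose a class of sets picks out at most $S$ subsets of any $2n$ points, and let $Q_n$ be the empirical law of a sample from $Q$. The suprema over the class of $(Q-Q_n)/\sqrt Q$ and of $(Q_n-Q)/\sqrt{Q_n}$ each exceed $2\{\log(4S/\delta)/n\}^{1/2}$ with probability at most $\delta$ [20, Theorem 5.1].

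**(F5)** A symmetric stable density of index $\alpha<2$ lies between two positive multiples of $(1+|y|)^{-1-\alpha}$ [21].

*Proof of Lemma 1.* Since $K_M(x)=0$, Fourier inversion gives the bound with
$$B(M)=\frac1{2\pi}\int\min(1,d|t|^{-\beta})\Pr(|t+\zeta|>M)\,\mathrm dt .$$
For large $M$, splitting the integral at $|t|=M-\sqrt M$ gives
$$B(M)\le M\Pr(|\zeta|>\sqrt M)+C_*(M-\sqrt M)^{1-\beta}.$$
The first term decays faster than any power of $M$. ■

*Proof of Theorem 1.* The grid spacing is at most $\pi/x_0$, so $\{\log(e+n\epsilon^2)\}^{1/\alpha}\le C(1+M)$. By Lemma 1, the squared bias has the stated order. If $n\epsilon^2\le1$, the estimator is zero and has no variance. Otherwise its variance is at most
$$\frac1n\Bigl(\int_{-M}^M\frac{\mathrm dt}{|\varphi_Z(t)|}\Bigr)^2\le\frac{CM^2e^{2M^\alpha/\gamma}}n\le C\epsilon^2M^2(n\epsilon^2)^{-1/2},$$
which also satisfies the bound. ■

*Proof of Lemma 2.* The laws $(1-\epsilon s_\pm)\delta_0+\epsilon g_\pm$ belong to $\mathcal P(\epsilon)$. Let $q_\pm$ be the corresponding densities of $Y$. Put $G=(g_+-g_-)*f_Z$ and $q_0=f_Z+\epsilon g_0*f_Z$. Then
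$$q_++q_-\ge\delta q_0,\qquad q_+-q_-=\epsilon\Bigl(G-f_Z\int G\Bigr).$$
We have $\int f_Z^2/q_0\le1$, and $(\int G)^2\le2\int G^2/q_0$ by the Cauchy–Schwarz inequality. Hence
$$n\int(\sqrt{q_+}-\sqrt{q_-})^2\le n\int\frac{(q_+-q_-)^2}{q_++q_-}\le\frac{6I}\delta.$$
The two sample laws are therefore within total variation distance $\sqrt{6I/\delta}$. With $\theta_\pm=\epsilon g_\pm(x)$, any estimator satisfies
$$(\hat f-\theta_+)^2+(\hat f-\theta_-)^2\ge(\theta_+-\theta_-)^2/2 .$$
Integrating against the minimum of the two sample densities proves the claim. ■

**A perturbation used in Theorems 2 and 3.** Fix $\delta\in(0,1/4)$. Choose a smooth even function $k$, compactly supported in $\{|t|>1\}$, with
$$0\le k(t)\le(1-2\delta)d|t|^{-\beta},\qquad\frac1{2\pi}\int k\ge(1-3\delta)C_*.$$
For $M\to\infty$, define $\psi$ by $\mathcal F\psi(t)=e^{itx}M^{-\beta}k(t/M)$. Then $\psi$ is real, $\int\psi=0$, and for every $j$,
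$$\psi(x)\ge(1-3\delta)C_*M^{1-\beta},\qquad|\psi(s)|\le C_jM^{1-\beta}(1+|s-x|)^{-j}.$$
Let $\kappa$ be real and continuous, with
$$\sup|\kappa|/g_0\to0,\qquad\sup_t|t|^\beta|\mathcal F\kappa(t)|\to0,\qquad\kappa(x)=o(M^{1-\beta}).\tag{8}$$
Put $g_\pm=(1-\delta)\{g_0\pm(\psi+\kappa)\}$. These functions are eventually nonnegative. They satisfy $s_\pm=1-\delta+o(1)$ and $|\mathcal Fg_\pm(t)|\le\{(1-\delta)^2+o(1)\}d|t|^{-\beta}$. Lemma 2 thus applies, and
$$I\to0\quad\text{implies}\quad R_n(\epsilon,x)\ge\{(1-4\delta)^2-o(1)\}\,C_*^2\epsilon^2M^{2-2\beta}.\tag{9}$$

*Proof of Theorem 2.* Put $M_*=\{(\gamma/2)\log N\}^{1/\alpha}$.

*Upper bound.* Let $\zeta$ have a smooth density supported in $[-1,1]$, and take $M\in\mathcal G_x$ with $M\sim(1-\delta)M_*$. Then $\tilde f_M(x)=n^{-1}\sum_jK^*(x-Y_j)$, where $\mathcal FK^*(t)=\mathcal FK_M(t)e^{|t|^\alpha/\gamma}$.

Let $\chi$ be smooth, supported in $[-1,1]$ and equal to 1 near 0. Put $F_0(t)=\chi(t)(e^{|t|^\alpha/\gamma}-1)$. For $M\ge2$, the function $\mathcal FK^*-F_0$ is smooth. It and its first three derivatives have $L^1$ norms at most $\Lambda=\exp\{(1+o(1))M^\alpha/\gamma\}$.

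For $|u|\ge1$, the function $F_0(t)\chi(ut)$ has $L^1$ norm $O(|u|^{-1-\alpha})$. The third derivative of $F_0(t)\{1-\chi(ut)\}$ has $L^1$ norm $O(|u|^{2-\alpha})$. Integrating the two smooth pieces by parts three times gives
$$|K^*(u)|\le C\Lambda(1+|u|)^{-1-\alpha}.$$
By (F5), $(K^*)^2\le C\Lambda^2f_Z$ and $f_Z*f_Z\le Cf_Z$. Hence
$$\operatorname{Var}\tilde f_M(x)\le\frac{C\Lambda^2\{f_Z(x)+\epsilon\}}n=\epsilon^2N^{(1-\delta)^\alpha-1+o(1)}.$$
This is negligible compared with $\epsilon^2M_*^{2-2\beta}$. Apply Lemma 1 and let $\delta\downarrow0$.

*Lower bound.* Use the perturbation above with $M=M_*$ and $\kappa=0$. For some $\eta>0$, we have $|t|^\alpha\ge(1+2\eta)M_*^\alpha$ on the support of $\mathcal F\psi$. Three integrations by parts give
$$|\psi*f_Z(y)|\le CN^{-(1+\eta)/2}(1+|y-x|)^{-3}.$$
By (F5) and the inequality $1+|y|\le(1+|x|)(1+|y-x|)$,
$$f_Z(y)+\epsilon g_0*f_Z(y)\ge C^{-1}\{f_Z(x)+\epsilon\}(1+|y-x|)^{-3}.$$
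Thus $I\le CN^{-\eta}\to0$. Apply (9) and let $\delta\downarrow0$.

Finally, suppose $N\le N_0$, where $N_0$ is a large constant. One more observation raises $N$ by at most 1 and cannot increase $R_n$. Add observations until $N\in[N_0,N_0+1]$, and apply the first assertion. ■

*Proof of Lemma 3.* The function $(\sqrt{1-b}-|v|)_+^2$ is admissible, because $h_b\le1-b$ and subtracting $v^2$ leaves a concave function. Also $0\le h_b-h_{b'}\le2(b'-b)$ for $b\le b'$. This proves (ii).

(i) Let $H$ be the bounded harmonic function on $0<v<1$ with boundary values $h_b$ on $v=0$ and $-1$ on $v=1$. Since $h_b$ is bounded and Lipschitz, $H(y+iv)\to h_b(y)$ uniformly as $v\downarrow0$. By (F2), every admissible $\omega$ satisfies
$$\omega(y+iv)\ge v^2+H(y+i|v|),\qquad|v|<1 .$$
The right side is continuous, so the bound passes to the lower semicontinuous regularisation of $w_b$. By (F1), that regularisation is admissible. It therefore equals $w_b$.

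(iii) Evenness follows from the symmetry of the definition. For $t\ge0$, let $\Pi$ be one of the half-planes $\{v>t\}$ and $\{y<t\}$, and let $z^*$ be the reflection of $z$ in $\partial\Pi$. Put $\omega(z)=\min\{w_b(z),w_b(z^*)\}$ on $\Pi$, and $\omega=w_b$ elsewhere.

The function $\omega-v^2$ is lower semicontinuous, and superharmonic off $\partial\Pi$. It also satisfies the mean value inequality on $\partial\Pi$, because $\omega\le w_b$ with equality there. For real $y<t$ we have $h_b(2t-y)\ge h_b(y)$. So $\omega$ is admissible in both cases, and $w_b(z)\le w_b(z^*)$ on $\Pi$. Varying $t$ gives both monotonicity statements.

(iv) Parts (i)–(iii) give everything except continuity, and show that $m_b$ is lower semicontinuous. It remains to prove right continuity on $[0,\infty)$. We need two facts about the nonnegative measure $\mu=2-\Delta w_b$.

First, $\mu$ vanishes on $\{w_b>0,\ v\ne0\}$. To see this, replace $w_b-v^2$ by its Poisson integral on a small disc of radius $t$ in that set. On the disc, the modified $w_b$ is at least its boundary minimum less $t^2/2$, which is positive for small $t$. The modified function is admissible and no larger than $w_b$, so the two coincide.

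Second, the mean of $w_b$ over the circle $|z-z_0|=t$ is, by Jensen's formula,
$$w_b(z_0)+\frac{t^2}2-\frac1{2\pi}\int_0^t\mu\{|z-z_0|<s\}\frac{\mathrm ds}s.\tag{10}$$
If $w_b(z_0)=0$, this gives $\mu\{|z-z_0|<t/e\}\le\pi t^2$. A segment is covered by $O(1/t)$ such discs, so $\mu$ gives no mass to a segment on which $w_b=0$.

Now suppose $m_b(y_0)<v_1<v_2<m_b(y_0+)$ for some $y_0\ge0$. In the strip $v_1<v<v_2$, the function $w_b$ vanishes exactly where $|y|\le y_0$. By the two facts, $w_b-(|y|-y_0)_+^2$ is harmonic in the strip. If $y_0>0$, it vanishes on an open set. If $y_0=0$, it is even in $y$ and vanishes on $y=0$, so by reflection it is also odd. In either case it is identically zero, which contradicts $w_b\le1$. ■

*Proof of Lemma 4.* Write $\epsilon=\epsilon_n$, which is at least $1/n$ for large $n$. Apply (F4) to intervals, with $S=(2n+1)^2$ and $\delta=n^{-3}$. For large $n$, the event $D_n(P)\le5\sqrt{L/n}$ has probability at least $1-2n^{-3}$. We work on this event.

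The law $P$ is a weak limit of enumerated laws $P'$ with $e(P')\le e(P)$, and then $P'*\phi\to P*\phi$ in $L^1$. Hence $D_n(\hat P)\le6\sqrt{L/n}$ and $\hat\epsilon\le2\epsilon$. The signed measure $\nu=(\hat P-P)/\epsilon$ has total variation norm at most 6.

Let $\tau=e^{-\sqrt L/4}$, let $U_\tau$ be the uniform law on $[-\tau,\tau]$, and put $G=\nu*U_\tau*\phi$. This function is entire, and $|G(z)|\le6e^{v^2/2}$.

Let $Q$ and $\hat Q$ be the laws with densities $P*\phi$ and $\hat P*\phi$. For $\mathcal I=[y-\tau,y+\tau]$,
$$Q(\mathcal I)\le\epsilon+\int_{\mathcal I}\phi\le C\max(e^{-y^2/2},\epsilon).$$
Indeed, $|y|\tau$ is bounded if $|y|\le\sqrt{2L}+1$, and otherwise $\phi\le1/n$ on $\mathcal I$. Since $|\hat Q(\mathcal I)^{1/2}-Q(\mathcal I)^{1/2}|\le11\sqrt{L/n}$, we obtain
$$|\hat Q(\mathcal I)-Q(\mathcal I)|^2\le CL^2n^{-1}\max(e^{-y^2/2},\epsilon).$$
Now $G(y)=\{\hat Q(\mathcal I)-Q(\mathcal I)\}/(2\tau\epsilon)$. By (4),
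$$|G(y)|^2\le\Lambda n^{-h_{b_n}(y/\sqrt L)},\qquad\text{where }\Lambda=CL^2\tau^{-2}\ge36 .$$

Unless $G\equiv0$, the function $\log|G|$ is subharmonic. The two bounds on $G$ then say that
$$z\mapsto v^2-L^{-1}\log\{|G(\sqrt L\,z)|^2/\Lambda\}$$
is $b_n$-admissible. It therefore dominates $w_{b_n}$, that is,
$$|G(z)|^2e^{-v^2}\le\Lambda\exp\{-Lw_{b_n}(z/\sqrt L)\}.$$
For $x$ and $M$ as in the lemma, Lemma 3 gives $M\le\sqrt L$ and
$$|G(x+iv)|e^{-v^2/2}\le CLe^{-\sqrt L/4},\qquad|v|\le M .$$

The identity $\phi(u+iv)e^{-v^2/2}=\phi(u)e^{-iuv}$ yields
$$K_M*\nu*U_\tau(x)=\int_{-M}^MG(x+iv)\phi(v)\,\mathrm dv=O(L^{3/2}e^{-\sqrt L/4}).$$
Removing $U_\tau$ changes the left side by at most $6\tau\sup|K_M'|\le CL\tau$. ■

*Proof of Lemma 5.* *Step 1: a weight.* Choose smooth compactly supported functions $\chi,\chi_1:\mathbb C\to[0,1]$. We require $\chi=1$ near $\xi+iT$, $\chi_1=1$ on $\operatorname{supp}\chi$, and $\operatorname{supp}\chi_1$ inside the interior of $\{w_b=0\}$.

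Near any real point of $\operatorname{supp}\chi_1$ we have $h_b\le0$. As $b<1$, every zero of $h_b$ is a limit of points where $h_b>0$. So $h_b<0$ on $\mathbb R\cap\operatorname{supp}\chi_1$. Fix $\eta\in(0,1/2)$ such that $h_b\le-\eta$ on this set and $3\eta|\Delta\chi_1|\le1$ everywhere.

Let $\bar w$ be the convolution of $w_b$ with a smooth probability density of small support. By Lemma 3(i), we can arrange that $\bar w\ge h_b-\eta$ on $\mathbb R$ and $\bar w=0$ near $\operatorname{supp}\chi_1$. Put
$$\omega=(1-\eta)\bar w+3\eta(1-\chi_1).$$
This function is smooth, Lipschitz and nonnegative, and it vanishes on $\operatorname{supp}\chi$. Checking separately on and off $\operatorname{supp}\chi_1$, and using $\bar w\le1$, we find
$$\Delta\omega\le2-2\eta\ \text{ on }\mathbb C,\qquad\omega\ge h_b+\eta\ \text{ on }\mathbb R .$$
Define
$$\Phi(z)=v^2-L\,\omega(z/\sqrt L)-(2J+1)\log(L+|z|^2).$$
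Then $\Delta\Phi\ge2\eta-4(2J+1)/L\ge\eta$ for large $n$.

*Step 2: an entire correction.* Put $\Psi=\psi_n*\phi$ and $\chi_n(z)=\chi(z/\sqrt L)$. The function $\Psi$ is entire, and
$$\Psi(z)e^{-v^2/2}=\int\psi_n(s)\phi(y-s)e^{-iv(y-s)}\,\mathrm ds=\frac1{2\pi}\int\mathcal F\psi_n(t)e^{-ity}e^{-(t-v)^2/2}\,\mathrm dt .$$
The first integral decays faster than any power of $|y-x_n|$. The second decays faster than any power of $\operatorname{dist}(v,\sqrt L\,T)$. On the support of $1-\chi_n$, for large $n$, one of these distances is at least $C^{-1}(L+|z|^2)^{1/2}$. Thus $|\Psi|e^{-v^2/2}$ is bounded everywhere, and on that support it is at most $C_j(L+|z|^2)^{-j}$ for every $j$.

Since $\omega=0$ on $\operatorname{supp}\chi$, (F3) gives $u$ with $\bar\partial u=\Psi\bar\partial\chi_n$ and $\int|u|^2e^{-\Phi}=O(1)$. The functions
$$G=\chi_n\Psi-u,\qquad S=G-\Psi=-(1-\chi_n)\Psi-u$$
are entire. Using $\omega\ge0$ for the second estimate, we get
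$$\int|G|^2e^{-\Phi}=O(L^{2J+2}),\qquad\int|S|^2e^{-v^2}(L+|z|^2)^{2J+1}=O(1).$$

Apply the mean value inequality to $|G|^2$ on the unit disc about a real point $y$. On that disc $L\omega(z/\sqrt L)$ varies by $O(\sqrt L)$. Hence, uniformly in $y$,
$$|G(y)|^2\le n^{-h_b(y/\sqrt L)-\eta+o(1)}(L+y^2)^{-2J-1}.\tag{11}$$
Next apply it to $|S(z)e^{iv_0(z-z_0)}|^2$ on the unit disc about $z_0=y_0+iv_0$. There $v_0^2+2v_0(v-v_0)\ge v^2-1$. We conclude that, for all $z$,
$$|S(z)|\le Ce^{v^2/2}(L+|z|^2)^{-J-1/2}.\tag{12}$$

*Step 3: return to the line.* Following the classical inversion of the Weierstrass transform [22], put
$$\kappa(s)=\int S(s+iv)\phi(v)\,\mathrm dv .$$
By (12), $\kappa$ is continuous and $|\kappa(s)|\le C(L+s^2)^{-J}$. Cauchy's theorem gives $\int S(s+iv)e^{its}\,\mathrm ds=e^{tv}\mathcal FS(t)$. Integrating against $\phi(v)$ yields $\mathcal F\kappa(t)=e^{t^2/2}\mathcal FS(t)$, so $\kappa*\phi=S$ on $\mathbb R$. Taking $v=t$ instead yields
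$$|\mathcal F\kappa(t)|\le e^{-t^2/2}\int|S(s+it)|\,\mathrm ds\le C(L+t^2)^{-J}.$$
Thus $\kappa_n=\operatorname{Re}\kappa$ satisfies (6), and $(\psi_n+\kappa_n)*\phi=\operatorname{Re}G$ on $\mathbb R$. Since $h_{b_n}\to h_b$ uniformly, (11) gives (7). ■

*Proof of Theorem 3.* *Upper bound in (i).* Fix $0<m'<m_b(\xi)$, and let $M'$ be the largest point of $\mathcal G_{x_n}$ not exceeding $m'\sqrt L$. Then $M'\sim m'\sqrt L$. By lower semicontinuity, $w_b((x_n+iM')/\sqrt L)$ is bounded away from zero for large $n$. So Lemma 4 applies to $M'$, by Lemma 3(ii). On the event of Lemma 4 there are two cases.

Suppose $\hat\epsilon\ge\epsilon_ne^{-\sqrt L}$. Then $|\hat b-b_n|\le L^{-1/2}$, and Lemma 3(ii) gives $\hat M\ge M'$ for large $n$. Also $\hat b\ge b_n-(\log2)/L$, so $w_{b_n}\ge w_{\hat b}-2/L$. Hence Lemma 4 applies to $\hat M$, and $B(\hat M)\le B(M')$.

Suppose $\hat\epsilon<\epsilon_ne^{-\sqrt L}$. For $M\in\mathcal G_{x_n}$ we have $|K_M*\hat P(x_n)|\le M\hat\epsilon$. Replacing $\hat M$ by $M'$ therefore changes the estimator by at most $2\epsilon_n\sqrt Le^{-\sqrt L}$.

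In both cases, Lemmas 1 and 4 give
$$|\hat f_X(x_n)-f_X(x_n)|\le\epsilon_n\{B(M')+CL^{3/2}e^{-\sqrt L/4}\}.$$
The error is always $O(\sqrt L)$. The complementary event thus adds $O(Ln^{-3})=o(\epsilon_n^2L^{1-\beta})$ to the MSE. These bounds are uniform over $\mathcal P(\epsilon_n)$. Let $m'\uparrow m_b(\xi)$.

*Lower bound in (i).* Use the perturbation preceding (8), with $x=x_n$ and $M=m_b(\xi)\sqrt L$. Put $T=m_b(\xi)\operatorname{supp}k$. By Lemma 3(iv), the set $\{|v|>m_b(y)\}$ is open and $w_b$ vanishes on it. It contains $\xi+iT$, so Lemma 5 applies; take $J=\beta+2$.

Since $x_n^2=O(L)$,
$$g_0(s)\ge\frac{C^{-1}}{L+s^2},\qquad\phi(y)+\epsilon_ng_0*\phi(y)\ge\frac{\max(e^{-y^2/2},\epsilon_n)}{C(L+y^2)}.\tag{13}$$
The first inequality and (6) give (8). The second, with (4) and (7), gives $I\le Cn^{-\eta/2}\to0$. Apply (9) and let $\delta\downarrow0$.

*Part (ii).* Condition (B) is translation invariant, so $0\le f_X(x_n)\le\epsilon_nA$. This gives the upper bound.

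For the lower bound, fix a small $\delta>0$. We first find a Schwartz density $f$ that satisfies (B) and $f(0)>A-\delta$. Start from a nearly maximal density and convolve it with a narrow normal density. This preserves (B), makes every derivative bounded, and gives the characteristic function Gaussian decay. Multiply by $e^{-\tau s^2}$ and normalise. The result is a Schwartz density satisfying (B) with constant $d+o(1)$ as $\tau\downarrow0$. A dilation by a factor $1+o(1)$ restores the constant $d$. Each step changes the value at 0 arbitrarily little.

The function $w_b$ vanishes on the strip $|y|<\xi_b$. Apply Lemma 5 with $T=\{0\}$, $\psi_n=f(\cdot-x_n)$ and $J=\beta+2$. Put
$$g_-=\delta g_0,\qquad g_+=\delta g_0+(1-2\delta)(\psi_n+\kappa_n).$$
By (6) and (13), $g_+\ge0$ for large $n$, $s_+=1-\delta+o(1)$, and $|\mathcal Fg_+(t)|\le\{(1-\delta)^2+o(1)\}d|t|^{-\beta}$. So Lemma 2 applies, and $I\to0$ as before. Therefore
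$$\liminf\epsilon_n^{-2}R_n(\epsilon_n,x_n)\ge(1-2\delta)^2(A-\delta)^2/4 .$$
Let $\delta\downarrow0$. ■

*Proof of Theorem 4.* *Step 1: an explicit admissible function.* Put
$$c=\frac4\pi(1-2b),\qquad\Omega=\{v^2<y^2+c\},\qquad\Gamma=\{y\in\mathbb R:y^2+2c\ge0\}.$$
On $\Omega\cap\{v>0\}$, the principal root $F(z)=\sqrt{2c+z^2}=F_1+iF_2$ is analytic. On the bounding hyperbola it equals $v+iy$. Inside, $F_1F_2=yv$, so
$$F_1^2-y^2v^2/F_1^2=2c+y^2-v^2>v^2-y^2 .$$
The left side increases with $F_1$ and equals $v^2-y^2$ at $F_1=v$. Hence $F_1>v$.

Define $W=0$ off $\Omega$, and on $\Omega$ put
$$W(y+iv)=\int_{|v|}^{\sqrt{y^2+c}}\{F_1(y+is)-s\}\,\mathrm ds>0 .$$
For $v>0$, the Cauchy–Riemann equations give $\nabla W=(y-F_2,\ v-F_1)$ and $\Delta W=2$ in $\Omega$. The gradient vanishes on the hyperbola, so $W$ is $C^1$ off the real axis. On that axis, $W_v(y+i0)=-\{(2c+y^2)_+\}^{1/2}\le0$. It follows that $\Delta W\le2$ in the plane, with equality on $\Omega\setminus\Gamma$.

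On the real axis, the gradient formula shows that $W(y)-y^2/2$ is nonincreasing in $|y|$ and constant on $\Gamma$. For $c\ge0$ the constant is
$$W(0)=\int_0^{\sqrt c}\bigl(\sqrt{2c-s^2}-s\bigr)\mathrm ds=\frac{\pi c}4 .$$
For $c<0$ it is
$$-\frac{|c|}2-\int_{\sqrt{|c|}}^{\sqrt{2|c|}}\sqrt{2|c|-y^2}\,\mathrm dy=\frac{\pi c}4 .$$
Hence $W(y)\ge y^2/2+1-2b\ge h_b(y)$, and the first inequality is an equality on $\Gamma$. So $W$ is admissible and $w_b\le W$. With Lemma 3(ii), this proves (i).

*Step 2: the inequalities in (ii).* Let $b<1/2$ and $\ell=\sqrt{1-2b}$. Let $H$ be the bounded harmonic function on $0<v<\ell$ with boundary values $h_b-\ell^2\ge0$ below and 0 above. By (F2), $w_b\ge(\ell-v)^2+H$ on this strip. Thus $m_b\ge\ell$, and in particular $m_0\equiv1$.

If $b>0$, then $H>0$, and Hopf's lemma gives $H\ge C^{-1}(\ell-v)$ near $i\ell$. The mean of $w_b$ over a small circle of radius $t$ about $i\ell$ is then at least a constant times $t$. By (10), $w_b(i\ell)>0$. Hence $m_b(0)>\ell$.

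*Step 3: the inequalities in (iii).* For $1/2\le b<1$, we have $h_b(y)>0$ whenever $y^2/2>2b-1$. This gives $\xi_{1/2}=0$ and $\rho(b)\le2b-1$. Part (i) gives $\rho(b)\ge(4/\pi)(b-1/2)$, which exceeds $\rho^*(b)$ for $1/2<b\le3/4$.

For $b>3/4$, put $y_1=\sqrt{2b}-\sqrt{1-b}$ and $\omega(z)=(|y|-y_1)_+^2$. The function $\omega(y)-y^2/2$ is nonincreasing on $[0,2y_1]$. This interval contains $\sqrt{2b}$, where $\omega=h_b=1-b$. So $\omega$ is admissible, and $\xi_b\ge y_1$. Finally, $y_1>\sqrt2(1-\sqrt{1-b})$, because
$$\frac{\sqrt{1-b}}{1+\sqrt b}\le2-\sqrt3<1-\frac1{\sqrt2}.$$

*Step 4: the limits as $b\to1/2$.* Let $c\neq0$. The map $z\mapsto(z^2+c)/|c|$ sends each component of $\Omega\setminus\Gamma$ conformally onto the right half-plane with $[1,\infty)$ removed. The relation
$$z^2+c=|c|\sin\theta$$
therefore parametrises each component by the strip $0<\operatorname{Re}\theta<\pi/2$. As a function of $\theta$, $W-w_b$ is subharmonic and at most $Ce^{|\theta|}$. It is upper semicontinuous up to the boundary.

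The side $\operatorname{Re}\theta=0$ corresponds to the hyperbola, where $W-w_b\le0$. The side $\theta=\pi/2+it$ corresponds to $\Gamma$, where $y^2+c=|c|\cosh t$. Since $2b+c\ge1/2$, on this side
$$W-w_b\le\Bigl(\frac{y^2}2-b\Bigr)_+\le\frac{(y^2+c)^{3/2}}{\sqrt2}\le\frac{|c|^{3/2}\cosh(3t/2)}{\sqrt2}=|c|^{3/2}\operatorname{Re}\sin\frac{3\theta}2 .$$
The last function is harmonic and nonnegative on the strip. By (F2), it bounds $W-w_b$ throughout. In particular, $w_b\ge W-|c|^{3/2}$ wherever $\theta$ is real.

For $c>0$, take $z=i\lambda\sqrt c$ with $0<\lambda<1$. For $c<0$, take $z=\lambda\sqrt{|c|}$ with $1<\lambda<\sqrt2$. In both cases $\theta$ is real, and by scaling $W(z)/|c|$ is a positive constant depending only on $\lambda$. So $w_b(z)>0$ once $|c|$ is small. This means $m_b(0)>\lambda\sqrt c$ in the first case and $\xi_b\le\lambda\sqrt{|c|}$ in the second. Letting $\lambda\to1$ and using (i) proves both limits. ■

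## References

[1] M. Lee, H. Shen, C. Burch, and J.S. Marron, *Direct deconvolution density estimation of a mixture distribution motivated by mutation effects distribution*, J. Nonparametr. Stat. 22 (2010), pp. 1–22.

[2] B. van Es, S. Gugushvili, and P. Spreij, *Deconvolution for an atomic distribution*, Electron. J. Stat. 2 (2008), pp. 265–297.

[3] S. Gugushvili, B. van Es, and P. Spreij, *Deconvolution for an atomic distribution: rates of convergence*, J. Nonparametr. Stat. 23 (2011), pp. 1003–1029.

[4] M. Lee, P. Hall, H. Shen, J.S. Marron, J. Tolle, and C. Burch, *Deconvolution estimation of mixture distributions with boundaries*, Electron. J. Stat. 7 (2013), pp. 323–341.

[5] K. Mynbaev, C. Martins-Filho, and C. Brown, *Estimation of distribution functions, their jumps and interval probabilities under measurement error*, arXiv:2608.13152 (2026).

[6] J. Fan, *On the optimal rates of convergence for nonparametric deconvolution problems*, Ann. Stat. 19 (1991), pp. 1257–1272.

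[7] C. Butucea and A.B. Tsybakov, *Sharp optimality for density deconvolution with dominating bias*, arXiv:math/0409471; published in two parts in Theory Probab. Appl. 52 (2008).

[8] T.T. Cai and J. Jin, *Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing*, Ann. Stat. 38 (2010), pp. 100–145.

[9] M. Pensky, *Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity*, Ann. Stat. 45 (2017), pp. 1516–1541.

[10] Yu.I. Ingster, *Some problems of hypothesis testing leading to infinitely divisible distributions*, Math. Methods Stat. 6 (1997), pp. 47–69.

[11] D. Donoho and J. Jin, *Higher criticism for detecting sparse heterogeneous mixtures*, Ann. Stat. 32 (2004), pp. 962–994.

[12] N. Meinshausen and J. Rice, *Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses*, Ann. Stat. 34 (2006), pp. 373–393.

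[13] T.T. Cai, J. Jin, and M.G. Low, *Estimation and confidence sets for sparse normal mixtures*, Ann. Stat. 35 (2007), pp. 2421–2449.

[14] D. Donoho, *One-sided inference about functionals of a density*, Ann. Stat. 16 (1988), pp. 1390–1420.

[15] J. Brennan, R. Korlakai Vinayak, and K. Jamieson, *Estimating the number and effect sizes of non-null hypotheses*, arXiv:2002.07297 (2020).

[16] Y. Polyanskiy and Y. Wu, *Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens*, arXiv:1902.05616 (2019).

[17] Y. Ameur, H. Hedenmalm, and N. Makarov, *Berezin transform in polynomial Bergman spaces*, Comm. Pure Appl. Math. 63 (2010), pp. 1533–1584.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[19] L. Hörmander, *$L^2$ estimates and existence theorems for the $\bar\partial$ operator*, Acta Math. 113 (1965), pp. 89–152.

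[20] S. Boucheron, O. Bousquet, and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005), pp. 323–375.

[21] V.M. Zolotarev, *One-Dimensional Stable Distributions*, American Mathematical Society, Providence, 1986.

[22] I.I. Hirschman and D.V. Widder, *The Convolution Transform*, Princeton University Press, Princeton, 1955.
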